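# The Backaction Horizon of Time-dependent Hamiltonian Learning via Continuous Weak Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring at rate $\Gamma$ dephases a single qubit in time $1/\Gamma$. This suggests that continuous weak measurements can follow a driven Hamiltonian over any window $T\ll1/\Gamma$. We show that the worst-case many-body horizon is much shorter. We consider known sparse, non-diagonal Pauli terms with bounded Lipschitz coefficients. Every qubit is monitored in the $Z$ basis at rate $\Gamma$, and there is no other access to the system during a run. On a large enough $d$-dimensional lattice with $\Gamma T\le1/12$, learning to constant accuracy requires $\exp(\Omega(\min\{\Gamma T^{d+1},T\}))$ runs. On deep enough bounded-degree trees it requires $e^{\Omega(T)}$ runs at every monitoring rate. Both bounds allow adaptive entangled probes and arbitrary use of the complete records. We also give a protocol, with adaptive entangled probes and no guarantee of computational efficiency, that matches the lattice bound when $\Gamma T^d$ is below a constant. In this regime, which for a chain is the whole weak-measurement window, the optimal number of runs on $n$ qubits is $\exp(\Theta(\Gamma T^{d+1}))$, up to factors $\mathrm{poly}(1/\Gamma)\log n$.

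## I. Introduction

Gates, ramps and analog simulations are generated by Hamiltonians that vary in time, and calibrating them means learning a whole trajectory $H(t)$. Continuous weak measurement is attractive for this task because a single run returns data at all times. Siva et al. demonstrated the approach on two qubits [1].

Jiménez-Rodríguez, Franceschetto, Acín and Pereira extended it to sparse many-body Hamiltonians [2]. They reduce the reconstruction to local linear systems and require the window to satisfy $T\ll1/\Gamma$. Their error bound depends on the smallest singular value of these systems and on the errors made at earlier steps, and it is informative for $T\lesssim1/\|H\|$. They suggest that entangled or better-balanced probes could improve the conditioning, and they recommend the largest $\Gamma$ compatible with the window. For projective readout, Stilck França et al. learn weakly dephased lattice Hamiltonians on windows of constant length, with a lower bound linear in the degree of the coefficient schedule [3]. Recent lower bounds for static generators concern precision, total evolution time or time resolution [4–6]. None of these results determines how much of the window $T\ll1/\Gamma$ can be used.

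Operator growth suggests an answer. Schuster and Yao predict that local noise damps an operator at a rate proportional to its size, so that the decay exponent is the noise rate times the volume of the light cone [7]. That prediction concerns the averaged dynamics, whereas a learner also sees the individual records. Their correlations carry further information [8], and access to the environment can sometimes undo decoherence entirely [9]. A lower bound has to exclude every such use of the data.

We determine the horizon in the model of Ref. [2]. There are four contributions:

1. We construct two Hamiltonians that differ by a constant in one coefficient and produce exponentially close records for every probe.
2. On lattices, this gives the lower bound $\exp(\Omega(\min\{\Gamma T^{d+1},T\}))$ for $\Gamma T\le1/12$.
3. On bounded-degree trees, it gives $e^{\Omega(T)}$ for every $\Gamma$.
4. A protocol with adaptive entangled probes matches the lattice exponent when $\Gamma T^d$ is below a constant, and the tree exponent when $\Gamma$ is chosen optimally.

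The lower bounds are worst-case statements, for always-on monitoring without control during a run.

The construction draws on known ideas. Fan-out onto initialized ancillas amplifies a readout [10], and ancillas in unknown states can be borrowed by computing and uncomputing [11]. The learning of a conserved charge from a record is studied in Ref. [12], and the ambiguity of $Z$-basis data under diagonal conjugations appears in Ref. [6]. Our amplifier must in addition work for an adversarial input state, with exponentially small error, while its own gates are being monitored.

Section II fixes the model. Section III describes the hard Hamiltonians, and Sec. IV derives the lower bounds. Section V gives the matching protocol, and Sec. VI lists open questions. Full proofs are in the appendices.

## II. Preliminaries

We consider $n$ qubits with Hamiltonian

$$H(t)=\sum_m\mu_m(t)W_m,\qquad 0\le t\le T .$$

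The $W_m$ are known, distinct Pauli strings. As in Ref. [2], each anticommutes with at least one $Z_j$. Each has weight at most $K$ and overlaps at most $\mathcal D$ others. The coefficients $\mu$ are *admissible* if every $\mu_m$ is 1-Lipschitz and $|\mu_m|\le1$. Positive constants $c,C$ depend only on $K$, $\mathcal D$ and the lattice dimension, and may change between occurrences.

### A. Continuous weak measurements and the learning task

Every $Z_j$ is monitored at the same known rate $\Gamma$. Let $y_j$ be the integrated homodyne current of qubit $j$, and let $A=A(y)$ solve

$$dA=\Big(-iH-\frac{n\Gamma}4\Big)A\,dt+\sqrt{\frac\Gamma2}\sum_jZ_jA\,dy_j,\qquad A(0)=\mathbb 1. \tag{1}$$

We use three standard facts [13].

* **(F1)** For input $\psi$, the record has density $\|A\psi\|^2$ with respect to Wiener measure, whose expectation we denote by $\mathbb E_W$. The unnormalized conditional state is $A\psi$. Under the physical law, $dy_j$ is $\sqrt{2\Gamma}\langle Z_j\rangle_{\rm c}\,dt$ plus a Brownian increment.
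* **(F2)** Discarding the record gives $\dot\rho=-i[H,\rho]+\frac\Gamma2\sum_j(Z_j\rho Z_j-\rho)$. This is the average of unitary evolutions interrupted by independent Poisson $Z_j$ jumps of rate $\Gamma/2$.
* **(F3)** If $H=0$ for a time $\tau$, the outcome $r_j=y_j(\tau)/\sqrt\tau$ has Kraus operators $\phi(r_j-aZ_j)^{1/2}$. Here $\phi$ is the standard normal density and $a=\sqrt{2\Gamma\tau}$ is the *strength* of the measurement.

**Definition 1 (Learning protocol).** In each run, the learner supplies an $n$-qubit probe, possibly entangled with a quantum memory, and receives the complete record on $[0,T]$. The probe is then discarded. Between runs the learner may perform any operation. A protocol has accuracy $\epsilon$ and failure probability $\delta$ if, for every admissible $\mu$, its output satisfies
$$\max_m\sup_t|\hat\mu_m(t)-\mu_m(t)|\le\epsilon$$
with probability at least $1-\delta$. We write $N^*$ for the least number of runs that achieves $\epsilon=1/2$ and $\delta=1/3$.

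### B. Graphs and norms

Two qubits are adjacent if some term acts on both. Let $B_R(j)$ be the ball of radius $R$ around $j$, and let $V(R)=\max_j|B_R(j)|$. Then $V(R)\le[K(\mathcal D+1)]^R$.

For a graph $G$, the structure $\mathcal P(G)$ consists of $X_v$ for each vertex and $Z_uX_v$ for each ordered edge. If $G$ has maximum degree $\Delta$, then $K\le2$ and $\mathcal D\le4\Delta$.

We write $\|O\|$ for the operator norm, $\langle O\rangle=2^{-n}\mathrm{Tr}\,O$, and $\|O\|_2=\langle O^\dagger O\rangle^{1/2}$.

## III. Description of the hard instance

### A. Overview

The sign of a pulse $\pm X_0$ affects a $Z$ record only through the coherence of qubit 0. Before the pulse, our Hamiltonian conserves $Z_0$ and flips many other qubits when $Z_0=-1$. Comparing their records before and after the flip reveals $Z_0$, whatever their initial state. The coherence is therefore gone when the pulse arrives.

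### B. Combs and pulses

**Definition 2 (Comb).** A $(k,h,M)$-comb in $G$ consists of a path $0,1,\dots,k$ and $k$ disjoint trees, called teeth, that avoid vertex 0. Tooth $i$ is rooted at vertex $i$, has $M$ vertices, and has height at most $h$.

Let $f(t)=\frac\pi6\sin^2(\pi t/3)$ on $[0,3]$, and $f=0$ elsewhere. This pulse is admissible and has area $\pi/4$. The Hamiltonian $f(t)(X_v-Z_uX_v)$ applies $-iX_v$ if $Z_u=-1$ and does nothing otherwise. It is thus a CNOT up to a diagonal unitary, and we call it a *gate*. A *layer* is a set of simultaneous gates with distinct targets, none of which is also a control. A swap takes three layers.

### C. The schedule step-by-step

Let $F$ be the circuit whose $l$-th layer, for $l=1,\dots,h$, applies a gate from each tooth vertex at depth $l-1$ to each of its children. On bit strings, $F$ replaces each bit by the parity of the path from its root to it. Flipping a root before $F$ therefore flips the entire tooth after $F$. A *block* consists of five steps.

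1. *Idle* for a time $\tau$.
2. *Unwind.* Apply the layers of $F$ in reverse order.
3. *Convey.* Repeat the following round $k$ times: apply a gate from 0 to 1, swap the pairs $(1,2),(3,4),\dots$, and then swap the pairs $(2,3),(4,5),\dots$.
4. *Fan out.* Apply $F$.
5. *Idle* for a time $\tau'$.

The swaps of one round form a $k$-cycle. Each root bit therefore meets qubit 0 exactly once and returns to its place. Steps 2–4 last $3(2h+7k)$. Without monitoring, they implement a unitary $U$ with

$$U^\dagger Z_vU=Z_0Z_v\qquad\text{for every tooth vertex }v. \tag{2}$$

The Hamiltonian $H$ consists of $b\ge0$ consecutive blocks, whose gates end by time $T-3$, together with the final pulse $f(t-T+3)X_0$. The last idle period may overlap this pulse and may extend beyond $T$. Such an extension only gives the learner additional data.

The second Hamiltonian is $H'=Z_0HZ_0$. Qubit 0 is never a target, so $H'$ differs from $H$ only in the sign of the final pulse. At time $T-3/2$, the two coefficients of $X_0$ are $\pm\pi/6$.

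## IV. Lower bounds on the sample complexity

**Proposition 1 (Indistinguishable records).** Suppose that $0<\tau,\tau'\le1/(2\Gamma)$ and $p:=12\Gamma(2h+6k+1)<1$. Define

$$\Lambda=\frac k{16}\min\Big\{4M\Gamma^2\tau\tau',\ \log\frac1p\Big\}. \tag{3}$$

For every probe, the joint states of the record and the memory after one run of $H$ or $H'$ have trace distance at most

$$\min\big\{e^{-b\Lambda},\ e^{-\Gamma(T-3)},\ \sqrt{6\Gamma}\big\}. \tag{4}$$

The last two bounds also hold for $b=0$, for every $\Gamma>0$ and $T\ge3$.

The first entry of the minimum in Eq. (3) measures the signal from one tooth. The second is the limit set by faults in the gates. Each tooth interacts with qubit 0 separately, which gives the prefactor $k$.

We outline the proof, which is given in Appendix A. The trace distance is controlled by how well any statistic of the record determines $Z_0$. We choose the correlation between the tooth records in steps 1 and 5. This statistic ignores the record during the gates, so by (F2) the backaction on the gates becomes a set of independent faults. A fault may leave a qubit in an arbitrary superposition. We show that such a qubit harms the statistic no more than a classical bit flipped the wrong way.

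**Theorem 1 (Lower bounds).** Consider the structure $\mathcal P(G)$, with $T\ge3$.

(a) If $G$ is a box in $\mathbb Z^d$ of side at least $T$, with $T\ge6d+19$ and $\Gamma T\le1/12$, then
$$N^*\ge\tfrac13\exp\big(c\min\{\Gamma T^{d+1},T\}\big).$$

(b) If $G$ is a complete ternary tree of depth at least $T$, then $N^*\ge c\,e^{cT}$ for every $\Gamma>0$. If moreover $\Gamma\le c$ and $T\ge C\log(1/\Gamma)$, then
$$N^*\ge\tfrac13\Gamma^{-cT}.$$

(c) For every nonempty $G$, $N^*\ge1/(3\sqrt{6\Gamma})$.

These bounds hold even if the learner is told $H(t)$ for all $t\le T-3$.

The same instance limits the conditioning in Ref. [2]. At time $T-3$, the column of their reconstruction matrix that belongs to $X_0$ has entries $2\,\mathrm{Tr}[Y_0\rho_s(T-3)]$, where $s$ labels the probe. Each entry has modulus at most $2e^{-b\Lambda}$, by Appendix A.3. For any $S$ probes, entangled or not, the smallest singular value is therefore at most $2\sqrt S\,e^{-b\Lambda}$. This is consistent with their theorem, which is conditional on that value.

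The hidden sign is physically meaningful. With the probe $|0\cdots0\rangle$, one projective measurement of $Y_0$ at time $T$ would find it with error probability at most $3\Gamma/2$. On this pair, continuous monitoring is exponentially more costly than an evolve-and-measure experiment.

## V. A matching protocol

### A. Overview

Let $\mathcal E_{s,t}$ be the channel of (F2) from time $s$ to time $t$. The averaged signal at site $j$ is the expectation in the probe of

$$O^\mu_{j,t}=\mathcal E_{0,t}^\dagger(Z_j).$$

Updating $\hat H$ one step at a time can amplify errors by $e^{CT}$, which would not match Theorem 1(a). We instead refit the whole history at every stage, relying on the following estimate. For $\kappa>0$ and an integer $R\ge1$, put

$$v_\kappa=4K(\mathcal D+1)e^\kappa,\qquad \xi=e^{v_\kappa T-\kappa R},\qquad V=V(R),\qquad \nu=\Gamma TV .$$

**Proposition 2 (Stability).** Let $\Gamma\le1\le T$, and let $\mu,\mu'$ be admissible. Suppose that $\|O^\mu_{j,s}-O^{\mu'}_{j,s}\|_2\le\eta$ for all $j$ and all $s\le t$. Define
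$$\sigma=Ce^{\nu}\sqrt{T(\eta+\xi)},$$
where $C$ is independent of $\kappa$ and $R$. Then either $t\le\sigma$, or $|\mu_m(s)-\mu'_m(s)|\le\sigma$ for all $m$ and all $s\le t$.

The proof first removes the dephasing, at a cost $e^{2\nu}$. It then shows that the unitary trajectories of the $Z_j$ determine a Hamiltonian with no diagonal part, with only polynomial loss in $T$. This second step is a local, quantitative form of the uniqueness of Kato's parallel transport [14].

### B. Reconstruction step-by-step

Define
$$d_t(\mu,\mu')=\max_m\int_0^t|\mu_m-\mu'_m|\,ds .$$
Set $\beta=c_1\epsilon\,e^{-2\nu}(TV)^{-3}$, for a small constant $c_1$, and $t_l=\min\{l\beta/4,T\}$. Start from $\hat\mu=0$. For $l=1,2,\dots$, until $t_l=T$, perform three steps.

1. *Build test operators.* For each $j$, let $\hat{\mathcal F}$ be the evolution generated by $\hat\mu$ and the dephasing, keeping only terms inside $B_R(j)$. Let $\mathcal W_m=\frac i2[W_m,\cdot]$. For terms $m_1,m_2$ inside the ball and times $s_1\le s_2\le t$ in $\beta^3\mathbb Z\cap[0,t_l]$, form
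$$\hat{\mathcal F}^\dagger_{0,s_1}\mathcal W_{m_1}\hat{\mathcal F}^\dagger_{s_1,t}(Z_j),\qquad \hat{\mathcal F}^\dagger_{0,s_1}\mathcal W_{m_1}\hat{\mathcal F}^\dagger_{s_1,s_2}\mathcal W_{m_2}\hat{\mathcal F}^\dagger_{s_2,t}(Z_j). \tag{5}$$
These operators are Hermitian, are supported in the ball, and have norm at most 1.
2. *Estimate overlaps.* For each test operator $J$, estimate $\langle JO^\mu_{j,t}\rangle$ to accuracy $\beta^6$, using its eigenvectors as probes.
3. *Refit.* Replace $\hat\mu$ by any admissible $\mu'$ that satisfies $d_{t_l}(\mu',\hat\mu)\le\beta$ and reproduces all the estimates to within $\beta^6$.

The use of backward-evolved operators as probes is related to the local inverse probes of Ref. [3].

### C. Sample complexity

**Theorem 2 (Upper bound).** There is a constant $\kappa$, depending only on $K$ and $\mathcal D$, with the following property. Let $T\ge1$ and $\epsilon,\delta\in(0,1/2]$, and set $R=\lceil v_\kappa T+\log(1/\epsilon)\rceil$. If $\Gamma V\le1$, the protocol has accuracy $\epsilon$ and failure probability $\delta$, and it uses at most

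$$\Gamma^{-1}\Big(\frac{CTV}\epsilon\Big)^{C}e^{C\Gamma TV}\log\frac n\delta$$

runs. This holds for every Pauli structure of Sec. II.

At constant accuracy, $V\le CT^d$ on a lattice and $V\le e^{CT}$ in general. Combining Theorems 1 and 2 gives the following.

**Main result.** *Consider the structure $\mathcal P(G)$.*

*(a) If $G$ is a box in $\mathbb Z^d$ of side at least $T\ge6d+19$, and $\Gamma T^d\le c$, then*
$$c\,\Gamma^{-1/4}e^{c\Gamma T^{d+1}}\ \le\ N^*\ \le\ \Gamma^{-C}e^{C\Gamma T^{d+1}}\log n .$$

*(b) If $G$ is a complete ternary tree of depth at least $T\ge3$, then*
$$c\,e^{cT}\ \le\ \inf_{\Gamma>0}N^*\ \le\ e^{CT}\log n .$$
*For $\Gamma\le c$, we have $N^*\le\Gamma^{-C}\log n$ when $T\le c\log(1/\Gamma)$, and $N^*\ge\frac13\Gamma^{-cT}$ when $T\ge C\log(1/\Gamma)$.*

The lower bound in (a) is the geometric mean of Theorem 1(a) and Theorem 1(c). The upper bound on the infimum in (b) follows by choosing $\Gamma=1/V$.

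## VI. Conclusion and outlook

In the worst case, the usable window of weak monitoring is set by the backaction accumulated over a light cone. Apart from the factor $\log n$, polynomially many runs in $1/\Gamma$ reach times of order $(\Gamma^{-1}\log\Gamma^{-1})^{1/(d+1)}$ on a lattice and $\log\Gamma^{-1}$ on a tree, and no further. This affects how the measurement strength should be chosen. On a long chain, $\Gamma=c/T$ costs exponentially many runs in $T$, while $\Gamma=T^{-2}$ costs polynomially many. Our constants are not optimized, and the bounds do not constrain the few-qubit simulations of Ref. [2].

Several questions remain open. We have no matching upper bound when $\Gamma V>1$. Our protocol needs entangled probes and an expensive classical fit, so the horizon for separable probes may be shorter. Finally, the lower bound relies on always-on monitoring and a specially designed schedule. It would be useful to know what feedback or a time-dependent measurement strength can gain, and whether typical driven Hamiltonians have the same horizon.

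## Appendix A: Details of the lower bound

Throughout, $\mathcal V$ is the set of the $kM$ tooth vertices, and state vectors may include a memory.

### A.1. A correlation test with unreliable qubits

**Lemma 1.** Let $Z_0\psi=s\psi$, with $s=\pm1$ and $\|\psi\|=1$. Let $B\subseteq\mathcal V$, and let $U$ be a unitary with $U^\dagger Z_vU=Z_0Z_v$ for $v\in\mathcal V\setminus B$. Measure $\mathcal V$ with strength $a\le1$, apply $U$, and measure $\mathcal V$ again with strength $a'\le1$. Call the outcome vectors $r$ and $r'$. For every $0<\theta\le(aa')^2/3$ there is a $\lambda$, depending only on $\theta,a,a'$, such that

$$\mathbb E\,e^{-s\lambda\,r\cdot r'}\le e^{-\theta|\mathcal V|/2+2\theta|B|}.$$

*Proof.* Choose $\lambda\in(0,aa'/3]$ with $\theta=\lambda aa'/(1-\lambda^2)$. Let $\Pi_x$ project $\mathcal V$ onto the configuration $x\in\{\pm1\}^{\mathcal V}$. Using (F3) and integrating over $r'$ gives

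$$\mathbb E\,e^{-s\lambda r\cdot r'}=\sum_{x,x',z}\langle\psi|\Pi_{x'}U^\dagger\Pi_zU\Pi_x|\psi\rangle\prod_{v\in\mathcal V}g(x_v,x'_v,sz_v), \tag{A1}$$

where, for scalar arguments,

$$g(x,x',z)=\int\sqrt{\phi(r-ax)\phi(r-ax')}\;e^{-\lambda a'rz+\lambda^2r^2/2}\,dr .$$

Define

$$g_0=(1-\lambda^2)^{-1/2}\exp\frac{\lambda^2(a^2+a'^2)}{2(1-\lambda^2)} .$$

The Gaussian integral gives $g(x,x,\pm x)=g_\pm:=g_0e^{\mp\theta}$. It also gives

$$g(x,-x,z)=g_\times:=(1-\lambda^2)^{-1/2}\exp\Big(\frac{\lambda^2a'^2}{2(1-\lambda^2)}-\frac{a^2}2\Big)\le g_0 .$$

If $v\notin B$, a term of Eq. (A1) vanishes unless $x_v=x'_v=sz_v$. Such a site therefore contributes the factor $g_+$.

If $v\in B$, put $\bar g=(g_++g_-)/2$, so that $\bar g\ge g_0\ge g_\times$. Expand

$$g(x,x',z)=\frac{\bar g+g_\times}2+\frac{\bar g-g_\times}2\,xx'-\frac{g_--g_+}4\,(xz+x'z).$$

The absolute values of the four coefficients sum to $\bar g+(g_--g_+)/2=g_-$. Now multiply out the product over $B$ and sum over $x,x',z$. Each monomial gives $\pm\langle\psi|P'U^\dagger P''UP|\psi\rangle$, where $P,P',P''$ are products of $Z$ operators. This has modulus at most 1. Hence Eq. (A1) is at most

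$$g_+^{|\mathcal V|-|B|}g_-^{|B|}=(g_0e^{-\theta})^{|\mathcal V|}e^{2\theta|B|}.$$

Finally, $\log g_0\le\frac{3\lambda^2}{2(1-\lambda^2)}\le\theta/2$, because $a,a'\le1$ and $\lambda\le aa'/3$. ∎

### A.2. Averaging over faults

Consider one block, with an input satisfying $Z_0\psi=s\psi$. Keep only the outcomes $r,r'$ of the teeth in steps 1 and 5. By (F2), the remaining monitoring can be replaced by Poisson jumps. For each jump pattern, the evolution between the two measurements is then a unitary $U$. Jumps on other qubits during the idle periods are absorbed into $U$.

Call a gate *faulty* if its target jumps while the gate is running. Gates are faulty independently, each with probability at most $q=3\Gamma/2$. Jumps on qubits that are not targets commute with the current layer and with every product of $Z$ operators.

Fix $v\in\mathcal V$, and propagate $Z_v$ backward through the ideal circuit. At each layer it is a product of $Z$ operators. Say that a gate *exposes* $v$ if its target lies in the support of this product.

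A gate that does not expose $v$ commutes with the product, even when faulty, because it is diagonal on its control. A gate that is not faulty conjugates the product as a CNOT does. Consequently, Eq. (2) holds for $v$ unless some faulty gate exposes $v$.

Apart from qubit 0, the support lies on the path from $v$ to its root. During step 3, the root is replaced by the one or two path vertices that currently carry its bit. So $v$ is exposed by at most $2h$ gates in steps 2 and 4, at most $6k$ gates in the swaps, and one gate controlled by qubit 0. Each gate exposes vertices of at most two teeth.

Let $\ell=2h+6k+1$, and let $w_e$ be the number of vertices exposed by gate $e$. We have shown that

$$w_e\le2M,\qquad\sum_ew_e\le\ell kM .$$

Let $B$ be the set of vertices exposed by faulty gates, and take

$$\theta=\min\Big\{\Gamma^2\tau\tau',\ \frac{\log(1/p)}{4M}\Big\}.$$

This choice is allowed in Lemma 1, because $(aa')^2=4\Gamma^2\tau\tau'$. Using independence, $e^x-1\le xe^x$ and $p=8q\ell$, we obtain

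$$\mathbb E\,e^{2\theta|B|}\le\exp\Big(q\sum_e(e^{2\theta w_e}-1)\Big)\le\exp\big(2\theta kM\,q\ell\,e^{4\theta M}\big)\le e^{\theta kM/4}.$$

Together with Lemma 1, this gives

$$\mathbb E\,e^{-s\lambda r\cdot r'}\le e^{-\theta kM/4}=e^{-\Lambda}.$$

The bound holds for every input with $Z_0=s$, and the blocks preserve this sector. The final pulse does not affect the tooth records, since qubit 0 is then decoupled. Let $\Phi$ be the sum of $\lambda\,r\cdot r'$ over the $b$ blocks. Conditioning on the past, one block at a time, gives

$$\mathbb E\,e^{-s\Phi}\le e^{-b\Lambda}\qquad\text{for every input with }Z_0=s. \tag{A2}$$

### A.3. Proof of Proposition 1

By convexity, the probe and memory may be taken to be in a pure state. Write it as $\psi=\psi_++\psi_-$, with $Z_0\psi_\pm=\pm\psi_\pm$.

Let $A$ be the propagator (1) for $H$, continued to the end of the last idle period if necessary. The propagator for $H'$ is $Z_0AZ_0$. The outer $Z_0$ disappears when the probe is discarded, and

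$$\psi\psi^\dagger-Z_0\psi\psi^\dagger Z_0=2(\psi_+\psi_-^\dagger+\psi_-\psi_+^\dagger).$$

The trace distance is therefore at most $2\,\mathbb E_W\|A\psi_+\|\|A\psi_-\|$. By Cauchy–Schwarz, (F1) and Eq. (A2),

$$
\begin{aligned}
2\,\mathbb E_W\|A\psi_+\|\|A\psi_-\|
&\le2\sqrt{\mathbb E_W\big[e^{-\Phi}\|A\psi_+\|^2\big]\,\mathbb E_W\big[e^{\Phi}\|A\psi_-\|^2\big]}\\
&\le2\|\psi_+\|\|\psi_-\|\,e^{-b\Lambda}\le e^{-b\Lambda}.
\end{aligned} \tag{A3}
$$

This is the first bound in Eq. (4).

For the second bound, take $\Phi=\sqrt{2\Gamma}\,y_0(T-3)$. In the sector $Z_0=s$, the process $y_0$ is a Brownian motion with drift $s\sqrt{2\Gamma}$ up to time $T-3$. Hence $\mathbb E\,e^{-s\Phi}=e^{-\Gamma(T-3)}$, and the same argument applies.

For the third bound, stop the record at $T$. On $[T-3,T]$, the propagator factorizes into a part $A_0$ on qubit 0 and a part that is the same for $H$ and $H'$. Let $U_0$ be the unitary of the final pulse. Equation (1) gives $\mathbb E_WA_0=e^{-3\Gamma/4}U_0$. So, for every unit vector $\chi$,

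$$\mathbb E_W\|(A_0-U_0)\chi\|^2=2-2e^{-3\Gamma/4}\le3\Gamma/2 .$$

Replacing $A_0$ by $U_0$ therefore moves each output by at most $\sqrt{3\Gamma/2}$ in trace distance. After this replacement the two outputs coincide, because qubit 0 is discarded. ∎

For the claim about conditioning in Sec. IV, let $A$ instead run to time $T-3$, followed by the remaining idle monitoring of the teeth only. This $A$ commutes with $Z_0$, and the additional monitoring does not change the mean of $Y_0$. Thus

$$\mathrm{Tr}[Y_0\rho(T-3)]=2\,\mathrm{Re}\,\mathbb E_W\langle A\psi_+|Y_0|A\psi_-\rangle ,$$

and Eq. (A3) bounds its modulus by $e^{-b\Lambda}$.

### A.4. Proof of Theorem 1

Since $\pi/6>1/2$, a successful protocol distinguishes $H$ from $H'$ with probability at least $2/3$. Its two output distributions are then at total variation distance at least $1/3$. Now replace $H$ by $H'$ in one run at a time. Proposition 1 allows a memory, so each replacement changes the output by at most the quantity (4). Therefore $N^*$ is at least one third of the inverse of (4). Taking $b=0$ proves (c).

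*Part (a).* Let $k=\lfloor T/(6d+19)\rfloor$. Place the path along the first axis. Let tooth $i$ be a shortest-path spanning tree of $\{i\}\times\{0,\dots,k-1\}^{d-1}$. Then $M=k^{d-1}$ and $h=(d-1)(k-1)$.

Use one block, with $\tau=k$ and $\tau'=1/(2\Gamma)$. Its gates end by time $(6d+16)k\le T-3$. Also,
$$p\le12(2d+5)\Gamma k\le4\Gamma T\le1/3 .$$
Hence $\Lambda\ge\frac k{16}\min\{2\Gamma k^d,1\}$, which proves (a).

*Part (b).* Put $k=h=\lceil3\log_2(1/\Gamma)\rceil$. Fix an absolute constant $\Gamma_0\le1/2$ such that $p=12\Gamma(8h+1)\le\sqrt\Gamma$ whenever $\Gamma\le\Gamma_0$. There are three cases.

* Suppose that $\Gamma\le\Gamma_0$ and $T\ge32h$. The ternary tree contains a comb whose teeth are complete binary trees of height $h$, so $M\ge\Gamma^{-3}$. With $\tau=\tau'=1$, a block lasts at most $29h$ and has $\Lambda\ge\frac h{32}\log(1/\Gamma)$. We can fit $b=\lfloor(T-3)/(29h)\rfloor\ge T/(64h)$ blocks. This gives $N^*\ge\frac13\Gamma^{-T/2048}$.
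* Suppose that $\Gamma\le\Gamma_0$ and $T<32h$. Since $h\le4\log_2(1/\Gamma)$, we have $1/\Gamma>2^{T/128}$. Part (c) gives $N^*\ge c\,2^{T/256}$.
* Suppose that $\Gamma>\Gamma_0$. The second bound in Eq. (4) gives $N^*\ge\frac13e^{\Gamma_0(T-3)}$. ∎

## Appendix B: Details of the upper bound

### B.1. Locality

The following is a Lieb–Robinson bound of a standard kind [15]. We include a proof, by the oscillation-seminorm method [16], because we need an adjustable decay rate.

**Lemma 2.** Let $\Gamma\le1$. Deleting any set of Hamiltonian or dephasing terms that are not supported inside $B_R(j)$ changes $O^\mu_{j,t}$ by at most $\xi$ in operator norm.

*Proof.* Let $\mathsf E_i$ completely depolarize qubit $i$, and put $\partial_iO=O-\mathsf E_iO$. Telescoping over the support of $W_m$ gives

$$\|[W_m,O]\|\le2\sum_{i\in\operatorname{supp}W_m}\|\partial_iO\| .$$

Let $O(u)=\mathcal E^\dagger_{t-u,t}(Z_j)$. The dephasing and the Hamiltonian terms that avoid $i$ commute with $\partial_i$, and they generate contractions. Duhamel's formula therefore gives

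$$\|\partial_iO(u)\|\le\delta_{ij}+4\int_0^u\sum_{m:\,i\in\operatorname{supp}W_m}\ \sum_{i'\in\operatorname{supp}W_m}\|\partial_{i'}O(u')\|\,du' .$$

Multiply by $e^{\kappa\operatorname{dist}(i,j)}$ and sum over the connected component of $j$. Each $i'$ occurs for at most $K(\mathcal D+1)$ pairs $(i,m)$, all with $\operatorname{dist}(i,i')\le1$. Grönwall's inequality yields

$$\sum_ie^{\kappa\operatorname{dist}(i,j)}\|\partial_iO(u)\|\le e^{v_\kappa u}.$$

All qubits of a deleted term are at distance at least $R$ from $j$. The deleted part of the generator therefore maps $O(u)$ to an operator of norm at most $(2\mathcal D+3)e^{v_\kappa u-\kappa R}$. Apply Duhamel's formula once more, and use $v_\kappa\ge2\mathcal D+3$. ∎

### B.2. Proof of Proposition 2

*Removing the dephasing.* Let $U_s$ and $U'_s$ be the unitaries generated by $\mu$ and $\mu'$. Write $\mathsf Z_i(s)=U_s^\dagger Z_iU_s$, and similarly with primes. Put

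$$\zeta(s)=\max_i\|\mathsf Z_i(s)-\mathsf Z'_i(s)\|_2 .$$

Fix $j$ and $t'\le t$. Let $\tilde{\mathcal E}$ be the evolution with the dephasing outside $B_R(j)$ deleted, and define $Y(s)=U_s^\dagger\,\tilde{\mathcal E}^\dagger_{s,t'}(Z_j)\,U_s$. Then $\|Y\|\le1$, $Y(t')=\mathsf Z_j(t')$, and

$$\dot Y=-\frac\Gamma2\sum_{i\in B_R(j)}(\mathsf Z_iY\mathsf Z_i-Y).$$

Define $Y'$ in the same way from $\mu'$. With $\gamma=\Gamma V$,

$$\|\dot Y-\dot Y'\|_2\le\gamma\big(\|Y-Y'\|_2+\zeta(s)\big).$$

By Lemma 2, $\|Y(0)-Y'(0)\|_2\le\eta+2\xi$. Integrating and maximizing over $j$ gives

$$\zeta(t')\le e^{\gamma t'}(\eta+2\xi)+\gamma\int_0^{t'}e^{\gamma(t'-s)}\zeta(s)\,ds .$$

By Grönwall's inequality, $\zeta\le\bar\zeta:=e^{2\nu}(\eta+2\xi)$ on $[0,t]$.

*Controlling the diagonal frame.* Let $\Omega=U_sU_s'^\dagger$, so that $\|[\Omega,Z_i]\|_2\le\bar\zeta$ for every $i$. Define $\mathsf T(P,Q)=\langle\Omega^\dagger P\Omega Q\rangle$. From $\dot\Omega=-iH\Omega+i\Omega H'$ we get

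$$\partial_s\mathsf T(P,Q)=\mathsf T(i[H,P],Q)+\mathsf T(P,i[H',Q]). \tag{B1}$$

Suppose that $P,Q$ are Pauli strings and that some $Z_i$ commutes with exactly one of them. Replacing $\Omega$ by $Z_i\Omega Z_i$ then reverses the sign of $\mathsf T(P,Q)$, and changes its value by at most $2\bar\zeta$. Hence

$$|\mathsf T(P,Q)|\le\bar\zeta . \tag{B2}$$

Take $P=Q=X_j$ in Eq. (B1). Each commutator is a combination of at most $\mathcal D+1$ strings $W_mX_j$, with coefficients of modulus at most 2. Some $Z_i$ anticommutes with $W_m$, and this $Z_i$ commutes with exactly one of $W_mX_j$ and $X_j$. By Eq. (B2),
$$|\partial_s\mathsf T(X_j,X_j)|\le4(\mathcal D+1)\bar\zeta .$$
Since $\Omega=\mathbb 1$ at $s=0$,

$$\|[\Omega,X_j]\|_2^2=2-2\mathsf T(X_j,X_j)\le8(\mathcal D+1)T\bar\zeta .$$

We also have $\|[\Omega,Z_j]\|_2\le\min\{\bar\zeta,2\}\le\sqrt{2\bar\zeta}$. By the Leibniz rule, every Pauli string $P$ of weight at most $K$ satisfies $\|[\Omega,P]\|_2\le C\sqrt{T\bar\zeta}$.

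*Recovering the coefficients.* Given $m$, choose a $Z_j$ that anticommutes with $W_m$, and put $Q=iW_mZ_j$. Take $P=Z_j$ in Eq. (B1). Replacing $\Omega$ by $\mathbb 1$ on the right-hand side costs at most $C\sqrt{T\bar\zeta}$ and leaves

$$\langle i[H-H',Z_j]\,Q\rangle=2(\mu_m-\mu'_m).$$

On the other hand, $|\mathsf T(Z_j,Q)|\le\bar\zeta$ by Eq. (B2). Integrate over an interval of length $u$ inside $[0,t]$, and use the Lipschitz condition. At every point of that interval,

$$|\mu_m-\mu'_m|\le2u+\bar\zeta/u+C\sqrt{T\bar\zeta}.$$

If $t\ge\sqrt{\bar\zeta}$, take $u=\sqrt{\bar\zeta}$. Otherwise $t\le\sigma$. ∎

### B.3. Proof of Theorem 2

*Parameters.* The constant $c_1$ is fixed below, independently of $\kappa$. The assumptions give $\nu\le T\le R$, $\epsilon\ge e^{-R}$ and $V\le[K(\mathcal D+1)]^R$. Hence $\beta\ge e^{-C_1R}$, with $C_1$ also independent of $\kappa$. Choose $\kappa=3C_1+1$. Then

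$$\xi\le e^{-(\kappa-1)R}\le\beta^3 .$$

*Correctness.* Assume that all the estimates in step 2 are accurate. We show by induction that $d_{t_l}(\hat\mu,\mu)\le\beta/2$ after stage $l$. This is trivial for $l=0$.

At the start of stage $l$, the induction hypothesis and $t_l-t_{l-1}\le\beta/4$ give $d_{t_l}(\hat\mu,\mu)\le\beta$. The true $\mu$ is therefore feasible in step 3. Let $\mu'$ be any feasible choice. Fix $j$ and a grid time $t$, and put $D=O^{\mu'}_{j,t}-O^\mu_{j,t}$.

Truncate both evolutions to $B_R(j)$, which changes $D$ by at most $2\xi$. Expand each around $\hat{\mathcal F}$ by applying Duhamel's formula three times. For $\mu$, the perturbation of the generator is $\sum_m2(\mu_m-\hat\mu_m)\mathcal W_m$, and similarly for $\mu'$. In both cases, the time integral of the absolute values of the coefficients is at most

$$x=2(\mathcal D+1)V\beta ,$$

and $x\le1/3$ for small $c_1$.

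The zeroth-order terms cancel in $D$. The first- and second-order terms of each expansion are integrals of operators of the form (5), with total weight at most $x+x^2\le1/2$. Each remainder has norm at most $x^3$. The operators (5) are $CV$-Lipschitz in $s_1$ and $s_2$, so rounding these times down to the grid costs at most $CV\beta^3$. Altogether,

$$D=\sum_Jc_JJ+E,\qquad\sum_J|c_J|\le1,\qquad\|E\|\le C(V\beta)^3 .$$

Since both $\mu$ and $\mu'$ are feasible, $|\langle JD\rangle|\le2\beta^6$ for every test operator $J$. Thus

$$\|D\|_2^2\le2\beta^6+\|E\|\,\|D\|_2,$$

and so $\|D\|_2\le C(V\beta)^3$. Because $\|\partial_tO_{j,t}\|\le2(\mathcal D+1)$, the same bound holds between grid times, with a larger $C$.

Proposition 2 now applies on $[0,t_l]$, with $\sigma\le Ce^\nu\sqrt T\,(V\beta)^{3/2}$. In either of its two cases,

$$d_{t_l}(\mu',\mu)\le2T\sigma\le C\sqrt{c_1}\,\beta\le\beta/2$$

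for small $c_1$. This completes the induction. At the last stage $t_l=T>\sigma$, so the uniform error is at most $\sigma\le\epsilon$.

*Sampling.* Fix a test operator $J$ for $(j,t)$. Prepare a uniformly random member of an orthonormal eigenbasis of $J$ on $B_R(j)$, with the other qubits maximally mixed. Average the current of qubit $j$ over an interval of length $u=c\beta^6$ that contains $t$. Multiply the result by the eigenvalue and divide by $\sqrt{2\Gamma}$.

By (F1), the mean of this variable is within $2(\mathcal D+1)u\le\beta^6/2$ of $\langle JO^\mu_{j,t}\rangle$. Its second moment is at most $2+1/(\Gamma u)$. A median of means therefore reaches accuracy $\beta^6$, with failure probability $\delta'$, from $C\Gamma^{-1}\beta^{-18}\log(1/\delta')$ runs.

Disjoint balls can be tested in the same run. Their probes are drawn independently, and each is maximally mixed on average, so the means are unchanged. A ball meets at most $V(2R)\le V^2$ balls, including itself. Greedy coloring thus divides the sites into at most $V^2$ classes of disjoint balls.

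Since $T,V\le1/\beta$, the numbers of stages, classes and test operators per site are all at most $\beta^{-C}$. Take $\delta'=\delta\beta^C/n$, and apply a union bound, conditioning at each stage on the earlier ones. The total number of runs is at most $\Gamma^{-1}\beta^{-C}\log(n/\delta)$. Substituting the value of $\beta$ proves the theorem. ∎
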